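# Sharp Polynomial Convergence of Alternating Stochastic Optimal Control for Generalized Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Schrödinger bridge can be computed by alternating two stochastic optimal control (SOC) problems. The value functions of this scheme, called SPIM, are known to converge geometrically, but the guaranteed number of rounds is exponential in the inverse noise level $1/\varepsilon$. We show that the true dependence is polynomial, with an exponent set by the regularity of the running cost. Consider any smooth elliptic reference on a closed manifold and a running cost $U/\varepsilon$, where $U$ has Hölder order $\alpha\in[0,2]$ and size $L$. From every initialization, the value functions reach uniform accuracy $\delta$ within $O(N\log(N/\delta))$ rounds, where $N=(L/\varepsilon^2)^{2/(2+\alpha)}$. The constants do not depend on the target law, and no convexity is required. For each $\alpha>0$, a single running cost gives a matching lower bound, up to logarithmic factors, at all small noise levels. In particular, Lipschitz running costs need about $\varepsilon^{-4/3}$ rounds in the worst case.

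## 1 Introduction

Generalized Schrödinger bridges (SBs) transport one law to another while paying a running cost that describes obstacles, terrain or other preferences. Schrödinger Potential Iteration Matching (SPIM) computes them through alternating forward and reverse SOC solves (Anonymous, 2027). With exact solves it is Sinkhorn's algorithm for a Feynman–Kac kernel.

Theorem 3.2 of Anonymous (2027) proves uniform geometric convergence of the value functions by the Hilbert-metric method of Chen et al. (2016). Its contraction factor $\kappa$ depends on the ratio of the extreme values of the kernel. Even for Brownian motion of variance $\varepsilon$ on the unit-length circle, with no running cost, $1/(1-\kappa)$ is of order $e^{1/(8\varepsilon)}$. How many rounds are really needed when the noise is small or the running cost is large and nonsmooth?

We answer this question up to logarithmic factors. Only the running cost in a short initial time layer matters. Smoothing the cost there changes the kernel by a bounded factor and makes its negative logarithm semiconcave. Balancing the length of the layer against the smoothing scale produces the exponent $4/(2+\alpha)$.

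We make three contributions:

- We replace the exponential guarantee by a polynomial one, for the same algorithm and the same uniform norm. The reference may be nonreversible and time dependent, and the running cost need only be continuous (Theorem 3.2).
- We prove that the exponent is optimal, using powers of the distance to one fixed Cantor set as running costs (Theorem 3.3).
- We extend the upper bound to inexact solvers and, on the torus, to Hölder reference drifts (Appendices D and E).

## 2 Background and Related Work

We recall the bridge problem and the iteration, and then compare the known rates.

### 2.1 Generalized Schrödinger Bridge Problem

Let $\mathcal X$ be a closed connected manifold of dimension $d$. The reference $\mathsf R$ is the diffusion on $[0,T]$ with generator

$$\mathcal L_t=\tfrac{\varepsilon}{2}\Delta_{\mathsf g_t}+b_t\cdot\nabla,\qquad 0<\varepsilon\le1, \tag{1}$$

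where $\mathsf g_t$ is a Riemannian metric. Every nondegenerate diffusion with smooth coefficients has this form. The generalized SB minimizes

$$\mathrm{KL}(\mathsf P\|\mathsf R)+\mathbb E_{\mathsf P}\int_0^Tc_t(X_t)\,dt\qquad\text{subject to }\mathsf P_0=\mu_0,\ \mathsf P_T=\mu_1 .$$

A drift correction $\zeta$ has entropy cost $\mathbb E\int|\zeta|^2dt/(2\varepsilon)$. A potential energy $U$ on the same scale therefore corresponds to $c=U/\varepsilon$.

### 2.2 Alternating Stochastic Optimal Control

Round $k$ starts from a function $V_1^k$ and has two steps.

1. The forward SOC problem with terminal cost $-\log(d\mu_1/d\mathsf R_T)-V_1^k$ has value $V_k^\rightarrow$. Set $V_0^k=V_k^\rightarrow(0,\cdot)$.
2. The reverse SOC problem with terminal cost $-\log(d\mu_0/d\mathsf R_0)-V_0^k$ has value $V_k^\leftarrow$. Set $V_1^{k+1}=V_k^\leftarrow(0,\cdot)$.

Stars denote the corresponding functions for the optimal bridge. Fix $x_\dagger\in\mathcal X$, and write $\bar V=V-V(0,x_\dagger)$ and $\operatorname{osc}=\sup-\inf$. We study

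$$\mathcal E_k=\|\bar V_k^\rightarrow-\bar V_\star^\rightarrow\|_\infty+\|\bar V_k^\leftarrow-\bar V_\star^\leftarrow\|_\infty,\qquad e_k=\operatorname{osc}(V_1^k-V_1^\star), \tag{2}$$

with norms over $[0,T]\times\mathcal X$. These are the errors used by Anonymous (2027). Let $k(\delta)$ be the least $k$ such that $\mathcal E_k\le\delta$ for every continuous $V_1^0$.

### 2.3 Related Work

**Contraction methods.** Besides the Hilbert-metric results above, Greco et al. (2023) prove convergence of potentials and their gradients on the torus by coupling. Conforti et al. (2023) and Eckstein (2023) treat unbounded costs. Ghosal & Nutz (2022) avoid exponentially large constants but obtain algebraic decay in $k$.

**Polynomial geometric rates.** The closest results concern static kernels $e^{-\mathsf c(x,y)/\varepsilon}$. For semiconcave $\mathsf c$ and a marginal with bounded log-density on a convex set, Chizat et al. (2025) contract the dual gap at rate $1-\Theta(\varepsilon^2)$. They obtain $1-\Theta(\varepsilon)$ asymptotically or under further structure. Chiarini et al. (2024) derive entropy rates from semiconcavity and a Talagrand inequality. They cover heat kernels on compact manifolds and reach $1-\Theta(\varepsilon)$ in log-concave settings. Greco & Tamanini (2025) treat gradients and Hessians.

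These results take second-order bounds on $\mathsf c$ or on the iterates as input. With a rough running cost, the induced $\mathsf c$ is not explicit and need not be semiconcave uniformly in $\varepsilon$.

Table 1: **Rounds per constant-factor decrease of the error bound, on compact spaces without log-concavity.**

| Result | Cost | Error | Rounds |
|---|---|---|---|
| Anonymous (2027) | continuous running cost | uniform | $e^{C/\varepsilon}$ |
| Chizat et al. (2025), global rate | semiconcave static cost | dual gap | $\varepsilon^{-2}$ |
| Chiarini et al. (2024), Prop. 1.9 | static cost, bounded Hessian | entropy | $\varepsilon^{-2}$ |
| **Theorem 3.2** | running cost of order $\alpha$ | uniform | $\lesssim\varepsilon^{-4/(2+\alpha)}$ |
| **Theorem 3.3** | one running cost of order $\alpha$ | uniform | $\gtrsim\varepsilon^{-4/(2+\alpha)}/\log^6(1/\varepsilon)$ |

**Techniques we build on.** Bounding conditional variances along a segment of potentials follows Delalande (2022), Chizat et al. (2025) and Kitagawa et al. (2025). Han & Zhu (2026) estimate variances through semiconcavity along curves. The bounded-perturbation step is that of Holley & Stroock (1987). Our Hessian bound adapts the maximum-principle method of Hamilton (1993). The link between Sinkhorn's local rate and the spectrum of the optimal coupling is classical (Knight, 2008). We estimate that spectrum by standard Dirichlet–Neumann bracketing and by total positivity (Karlin & McGregor, 1959).

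## 3 The Number of SPIM Rounds

Section 3.1 attaches a scale $N$ to the running cost. Section 3.2 shows that about $N$ rounds suffice, and Section 3.3 shows that they can be necessary.

We work under Assumption 1 in Appendix A and set $m=\max\mu_0/\min\mu_0$. Unless stated otherwise, $C$ depends only on $\mathcal X$, $T$, $(\mathsf g_t)$ and $\sup_t\|b_t\|_{C^2}$. It does not depend on $\varepsilon$, $c$, $\mu_0$, $\mu_1$ or the initialization.

### 3.1 The Scale of a Running Cost

Let $\theta=\min\{1,T/2\}$. Call a number $N\ge1/\varepsilon$ **admissible** if, with $s=\theta/(\varepsilon N)$, some $\tilde c\in C^\infty([0,s]\times\mathcal X)$ satisfies

$$|c-\tilde c|\le\varepsilon N,\qquad \nabla^2\tilde c_t\le\varepsilon N^2\,\mathsf g_t\qquad\text{on }[0,s]\times\mathcal X . \tag{3}$$

Every continuous cost has an admissible scale: take $\tilde c=0$ and $N=\max\{1,\|c\|_\infty\}/\varepsilon$.

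Regularity lowers the scale. A continuous function $U$ has **order $\alpha\in[0,2]$ with constant $L\ge1$** if for every $r\in(0,1]$ there is a smooth $U^r$ with

$$|U-U^r|\le Lr^\alpha,\qquad\nabla^2U_t^r\le Lr^{\alpha-2}\,\mathsf g_t . \tag{4}$$

Write $C^\alpha$ for $C^{0,\alpha}$ if $\alpha\le1$, and for $C^{1,\alpha-1}$ if $\alpha>1$. A bound on $\sup_t\|U_t\|_{C^\alpha}$ implies (4). To see this, mollify in charts with an even kernel at scale $r$, and then in time at a much finer scale. Since the Hessian bound is one-sided, (4) also permits concave kinks.

For $c=U/\varepsilon$, taking $r=N^{-1/2}$ and $\tilde c=U^r/\varepsilon$ shows that

$$N=(L/\varepsilon^2)^{2/(2+\alpha)} \tag{5}$$

is admissible.

Let $p(x,y)$ be the Feynman–Kac kernel, defined in (10). An admissible scale controls its shape.

**Proposition 3.1 (Semiconcavity up to a bounded error).** *If $N$ is admissible, then for every $y$ there is $a_y\in C^2(\mathcal X)$ with*

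$$\|\log p(\cdot,y)+a_y\|_\infty\le C,\qquad\nabla^2a_y\le CN\,\mathsf g_0 . \tag{6}$$

### 3.2 Polynomial Convergence of Exact SPIM

**Why the rate is polynomial.** Along a geodesic, (6) bounds by $CN$ the integrated Fisher information of the conditional endpoint laws, after a bounded change of density. This gives a variance inequality for all terminal costs at once. Each round then removes a fraction of order $1/(mN)$ of an entropy functional, and one more half-round turns that into a uniform bound.

**Theorem 3.2 (Upper bound).** *Under Assumption 1, let $N$ be admissible. For every continuous $V_1^0$ and every $k\ge1$,*

$$\boxed{\ \mathcal E_k\le C\,m^{3/2}N^{1+d/2}\exp\Big(-\frac{k}{CmN}\Big)\min\{e_0,N\}.\ } \tag{7}$$

*Hence $k(\delta)\le CmN\log(2mN/\delta)$ for $0<\delta\le1$. If $c=U/\varepsilon$ and $U$ has order $\alpha$ with constant $L$, this holds with $N=(L/\varepsilon^2)^{2/(2+\alpha)}$.*

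### 3.3 Optimality of the Exponent

**Why rough costs slow the iteration.** A cost of order $\alpha$ can divide the space into wells of width about $N^{-1/2}$ that paths rarely leave. One round then exchanges information only between nearby wells, and a diffusive crossing of the space takes about $N$ rounds. A Cantor set supplies such wells at every scale.

**Theorem 3.3 (Lower bound).** *There is a closed set $S\subset\mathbb R/\mathbb Z$ with the following property. Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ be flat, $b=0$ and $T=1$, and let $\mathsf R_0,\mu_0,\mu_1$ be uniform. For $\alpha\in(0,2]$ and $L\ge1$, the function*

$$U(x)=\tfrac L2\operatorname{dist}(x_1,S)^\alpha$$

*has order $\alpha$ with constant $L$. Let $c=U/\varepsilon$ and define $N$ by (5). There are constants $N_\alpha,C_\alpha$, depending only on $\alpha$, such that if $N\ge N_\alpha$, then for every $k\ge0$ some continuous initialization with $e_0\le1$ satisfies*

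$$\boxed{\ \mathcal E_k\ge\frac1{16}\exp\Big(-C_\alpha\frac{k\log^6N}{N}\Big).\ } \tag{8}$$

**What the two bounds determine.** For this cost and $0<\delta<1/16$,

$$\frac{N}{C_\alpha\log^6N}\log\frac1{16\delta}\ \le\ k(\delta)\ \le\ CN\log\frac{2N}\delta . \tag{9}$$

The powers of both $\varepsilon$ and $L$ in (5) are therefore optimal for costs of order $\alpha$. For $\alpha\le1$ the example is $\alpha$-Hölder in the usual sense. Letting $\alpha\downarrow0$ shows that no power of $1/\varepsilon$ below $2$ suffices for all continuous $U$.

**Where the proofs are.** Appendix B proves Proposition 3.1 and Theorem 3.2. Appendix C proves Theorem 3.3. Appendices D and E contain the two extensions.

## 4 Examples

Table 2: **Scale $N$ in Theorem 3.2 for $c=U/\varepsilon$, up to constants.**

| Running cost $U$ of size $L$ | $\alpha$ | $N$ |
|---|---|---|
| Continuous obstacle with arbitrarily steep edges | $0$ | $L/\varepsilon^2$ |
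| Lipschitz penalty, such as a distance or a ReLU network | $1$ | $L^{2/3}/\varepsilon^{4/3}$ |
| Squared distance to a closed subset of the torus | $2$ | $L^{1/2}/\varepsilon$ |

**Large weights.** At fixed noise, the number of rounds is sublinear in the weight $L$ whenever $\alpha>0$.

**Delayed costs.** If $c$ vanishes on $[0,t_0]$, then $N=\max\{1,\theta/t_0\}/\varepsilon$ is admissible. The guarantee is then independent of the size and regularity of the cost after time $t_0$.

## 5 Conclusion

For running costs of order $\alpha\in(0,2]$, exact SPIM needs $(L/\varepsilon^2)^{2/(2+\alpha)}$ rounds in the worst case, up to logarithmic factors. The exact logarithmic factor remains open. Our bounds use ellipticity and the manifold structure, which the qualitative Hilbert-metric theorem does not need. We have not tracked how $C$ depends on the dimension.

## A Definitions and Assumptions

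### A.1 Reference process and boundary maps

Densities are taken with respect to the normalized volume $dx$ of $\mathsf g_0$. We write $\nu(f)=\int f\,d\nu$.

**Assumption 1.**

- (A1) $\mathcal X$ is a closed connected smooth manifold, and $\mathsf g$ and $b$ are smooth on $[0,T]\times\mathcal X$.
- (A2) $c$ is continuous on $[0,T]\times\mathcal X$.
- (A3) $\mathsf R_0,\mu_0,\mu_1$ have positive continuous densities.
- (A4) The solves are exact. For a terminal cost $g$, the forward solver returns $-\log\mathbb E_{\mathsf R}[e^{-\int_t^Tc-g(X_T)}\mid X_t=x]$. The reverse solver does the same under the time reversal of $\mathsf R$.

For $t<T$, define $p_t$ by

$$\mathbb E_{\mathsf R}\big[e^{-\int_t^Tc}F(X_T)\mid X_t=x\big]=\int p_t(x,y)F(y)\,\mathsf R_T(dy),\qquad p=p_0 . \tag{10}$$

By linear parabolic theory (Friedman, 1964), $p_t$ is positive and continuous. One round is $V_0^k=\mathcal F(V_1^k)$, $V_1^{k+1}=\mathcal G(V_0^k)$, where

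$$\mathcal F(V)(x)=-\log\int p(x,y)e^{V(y)}\mu_1(dy),\qquad\mathcal G(V)(y)=-\log\int p(x,y)e^{V(x)}\mu_0(dx).$$

Using unnormalized endpoint energies only adds constants, which do not affect (2).

There is a continuous pair with $V_0^\star=\mathcal F(V_1^\star)$ and $V_1^\star=\mathcal G(V_0^\star)$. It is unique up to opposite additive constants and determines the optimal bridge (Chen et al., 2016; Anonymous, 2027, Appendix B). The endpoint coupling of the bridge is

$$\pi^\star(dx,dy)=e^{V_0^\star(x)+V_1^\star(y)}p(x,y)\,\mu_0(dx)\mu_1(dy).$$

Put $f_k=V_0^k-V_0^\star$ and $h_k=V_1^k-V_1^\star$. If the difference of two terminal costs takes values in an interval, so does the difference of their value functions. Thus $\mathcal F$ and $\mathcal G$ are nonexpansive for $\operatorname{osc}$, and

$$e_{k+1}\le\operatorname{osc}f_k\le e_k,\qquad e_k/2\le\mathcal E_k\le2e_k . \tag{11}$$

For the lower bound on $\mathcal E_k$, evaluate the forward values at time $T$.

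### A.2 Quoted results

**Harnack inequality** (Krylov & Safonov, 1980). Let $u\ge0$ solve $\partial_tu=a^{ij}\partial_{ij}u+b^i\partial_iu+qu$ on $B_2\times(0,2]\subset\mathbb R^d\times\mathbb R$. Suppose $\Lambda^{-1}I\le a\le\Lambda I$ and $|b|,|q|\le\Lambda$. Then $\sup_{B_1}u(\cdot,1)\le C(d,\Lambda)\inf_{B_1}u(\cdot,2)$.

**Segment inequality** (Cheeger & Colding, 1996, Theorem 2.11). Let $\gamma_{x,x'}$ be the unit-speed minimizing $\mathsf g_0$-geodesic from $x$ to $x'$, which is unique for almost every pair. For continuous $v\ge0$,

$$\iint\Big(\int_{\gamma_{x,x'}}v\Big)\,dx\,dx'\le C\int v\,dx .$$

**Total positivity** (Karlin & McGregor, 1959). Let $\hat p$ be the transition density, at a fixed time, of Brownian motion on $\mathbb R$ killed at a bounded continuous rate. If $x\le x'$ and $y\le y'$, then $\hat p(x,y)\hat p(x',y')\ge\hat p(x,y')\hat p(x',y)$.

We also use an elementary fact. Let $\bar D$ bound the diameters of the metrics $\mathsf g_t$.

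**Lemma A.1.** *If $w\in C^2(\mathcal X)$ and $\nabla^2w\le\Lambda\mathsf g_t$ with $\Lambda>0$, then $\operatorname{osc}w\le\Lambda\bar D^2/2$ and $|\nabla w|\le\Lambda\bar D$.*

*Proof.* Taylor's formula along geodesics from a minimum point gives the first bound. The second follows from the first and from

$$\min w\le w\big(\exp_x(-\nabla w(x)/\Lambda)\big)\le w(x)-|\nabla w(x)|^2/(2\Lambda).\qquad\square$$

## B Proof of the Upper Bound

We first prove the kernel estimate (6). It yields a variance inequality, which gives entropy decay and finally uniform convergence. Sections B.2–B.4 use the dynamics only through (6).

### B.1 The kernel is nearly semiconcave

We prove Proposition 3.1. Fix $y$, and take $s$ and $\tilde c$ from (3).

*Smoothing the initial layer.* Use the time variable $\tau=\varepsilon(s-t)\in[0,\bar\tau]$, where $\bar\tau=\theta/N$. Set

$$u(\tau,x)=\mathbb E_{\mathsf R}\big[e^{-\int_t^s\tilde c}\,p_s(X_s,y)\mid X_t=x\big].$$

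With $c$ in place of $\tilde c$, the Markov property would give $u(\bar\tau,\cdot)=p(\cdot,y)$. Since $s\,|c-\tilde c|\le1$,

$$|\log p(\cdot,y)-\log u(\bar\tau,\cdot)|\le1 .$$

It suffices to prove that $v=-\log u$ satisfies $\nabla^2v(\bar\tau,\cdot)\le CN\mathsf g_0$.

For $\tau>0$ the function $u$ is smooth and positive, and

$$\partial_\tau u=\tfrac12\Delta u+\beta\cdot\nabla u-qu,\qquad\beta=b/\varepsilon,\quad q=\tilde c/\varepsilon .$$

All geometric operations refer to the metric at the current time, and a dot denotes $\partial_\tau$. We subtract $q(\tau,x_\dagger)$ from $q$. This multiplies $u$ by a function of $\tau$ and leaves $\nabla^2v$ unchanged. From (3), Lemma A.1 and $1/\varepsilon\le N$,

$$\nabla^2q\le N^2\mathsf g,\qquad|q|+|\nabla q|\le CN^2,\qquad\|\beta\|_{C^2}+\|\dot{\mathsf g}\|_{C^1}\le CN . \tag{12}$$

*Oscillation.* Let $n=\lceil C_0N\rceil$, where $C_0\ge1$ is fixed so that $4\bar D/C_0$ is below the injectivity radius of $\mathsf g_0$. Join any two points by $n$ steps of length at most $\bar D/n$. Divide $[\bar\tau/2,\bar\tau]$ into $n$ equal time steps.

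In normal coordinates at each point of the chain, take $\bar D/n$ as the unit of length and $\bar\tau/(2n)$ as the unit of time. These units are of order $N^{-1}$ and $N^{-2}$. By (12), the rescaled equation is uniformly parabolic with coefficients bounded by $C$. Applying the Harnack inequality $n$ times gives $\max u(\bar\tau/2,\cdot)\le C^n\min u(\bar\tau,\cdot)$. That is,

$$\max v(\bar\tau,\cdot)-\min v(\bar\tau/2,\cdot)\le CN . \tag{13}$$

*Evolution equations.* The function $v$ solves

$$\partial_\tau v=\tfrac12\Delta v-\tfrac12|\nabla v|^2+\beta\cdot\nabla v+q .$$

Write $H=\nabla^2v$ and $\mathcal D=\partial_\tau-\frac12\Delta+\nabla_{\nabla v-\beta}$. Then

$$\mathcal Dv=\tfrac12|\nabla v|^2+q . \tag{14}$$

Bochner's formula and (12) give

$$\begin{aligned}\mathcal D|\nabla v|^2&=-|H|^2-(\mathrm{Ric}+\dot{\mathsf g})(\nabla v,\nabla v)+2\langle\nabla_{\nabla v}\beta,\nabla v\rangle+2\langle\nabla q,\nabla v\rangle\\&\le-|H|^2+CN|\nabla v|^2+CN^3 .\end{aligned} \tag{15}$$

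Differentiating the equation twice gives, for a unit vector $\xi$,

$$(\mathcal DH)(\xi,\xi)=-|H\xi|^2+2\langle H\xi,\nabla_\xi\beta\rangle+\nabla^2q(\xi,\xi)+\mathcal R . \tag{16}$$

The remainder $\mathcal R$ consists of contractions of the following tensors:

- $\mathrm{Rm}\otimes H$ and $\nabla\mathrm{Rm}\otimes\nabla v$, from commuting $\nabla^2$ with $\Delta$;
- $\mathrm{Rm}\otimes(\nabla v-\beta)\otimes\nabla v$ and $\nabla^2\beta\otimes\nabla v$, from the first-order terms;
- $\nabla\dot{\mathsf g}\otimes\nabla v$, from the time derivative of the connection.

Hence $|\mathcal R|\le C(|H|+|\nabla v|^2+N^2)$.

*Maximum principle.* Let $\chi=2\tau/\bar\tau-1$ on $[\bar\tau/2,\bar\tau]$, so that $0\le\chi\le1$ and $\dot\chi\le CN$. For a constant $A>0$ and nonzero tangent vectors $\xi$, define

$$Z(\tau,x,\xi)=\chi^2\frac{H(\xi,\xi)}{|\xi|^2}+\frac{\chi}{N}|\nabla v|^2-Av .$$

Let $A'$ be a second constant, and suppose that $Z-A'N^2\tau$ attains its maximum at a point with $\tau>\bar\tau/2$. Normalize $|\xi|=1$ there. Extend $\xi$ by parallel transport along radial geodesics, and keep it constant in time. Then $\nabla\xi=0$ and $\Delta\xi=0$ at the maximum point, and the resulting scalar function satisfies $\mathcal DZ\ge A'N^2$ there.

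On the other hand, we may apply (14)–(16). The time derivative of $|\xi|^{-2}$ contributes $-\chi^2\dot{\mathsf g}(\xi,\xi)H(\xi,\xi)$, which is at most $CN\chi|H\xi|$. We obtain

$$\begin{aligned}\mathcal DZ\le{}&\big[-\chi^2|H\xi|^2+CN\chi|H\xi|\big]+\chi\big[C|H|-|H|^2/N\big]\\&+(C-A/2)|\nabla v|^2+C(1+A)N^2,\end{aligned}$$

with $C$ independent of $A$ and $A'$. Each bracket is at most $C^2N^2/4$. Taking $A=2C$ and then $A'$ large gives a contradiction.

The maximum is therefore attained at $\tau=\bar\tau/2$, where $Z=-Av$. By (13), every unit vector at time $\bar\tau$ satisfies

$$H(\xi,\xi)\le A\big(\max v(\bar\tau,\cdot)-\min v(\bar\tau/2,\cdot)\big)+A'N^2\bar\tau\le CN .$$

This proves Proposition 3.1. $\square$

### B.2 A variance inequality for every terminal cost

For $V\in C(\mathcal X)$, define the Markov kernel

$$Q_V(x,dy)=e^{\mathcal F(V)(x)+V(y)}p(x,y)\,\mu_1(dy).$$

We write $\operatorname{Var}_{Q_V}h$ for the function $x\mapsto\operatorname{Var}_{Q_V(x,\cdot)}h$.

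**Lemma B.1.** *Assume (6) with $N\ge1$. There are $G\le CmN$, $B\le CN$ and $P\le CmN^d$ such that, for all continuous $V,V',h$:*

1. $\operatorname{Var}_{\mu_0}(Q_Vh)\le G\,\mu_0(\operatorname{Var}_{Q_V}h)$.
2. $\operatorname{osc}(\mathcal F(V)-\mathcal F(V'))\le B$.
3. *If $W$ is a convex combination of $\mathcal F(V)$ and $\mathcal F(V')$, then $e^{W(x)+\mathcal G(W)(y)}p(x,y)\le P$ for all $x,y$.*

*Proof.* Since $\log p$ is uniformly continuous, we can combine finitely many of the functions $a_y$ by a partition of unity in $y$. The result $a(x,y)$ satisfies (6) with a larger $C$, and it is jointly continuous together with its first two $x$-derivatives. By Lemma A.1, $|\nabla_xa|\le CN$.

*Part 1.* Let $\tilde Q(x,dy)$ be the Markov kernel proportional to $e^{V(y)-a(x,y)}\mu_1(dy)$. Then $C^{-1}\tilde Q\le Q_V\le C\tilde Q$. Let $x$ move along a unit-speed minimizing geodesic $\gamma$, and let primes denote derivatives along it. Direct differentiation gives

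$$(\tilde Qa')'=\tilde Qa''-\operatorname{Var}_{\tilde Q}a',\qquad(\tilde Qh)'=-\operatorname{Cov}_{\tilde Q}(a',h).$$

Since $a''\le CN$ and $|a'|\le CN$, integrating the first identity gives $\int_\gamma\operatorname{Var}_{\tilde Q}a'\le CN$. The second identity and Cauchy–Schwarz then give

$$|\tilde Qh(x_1)-\tilde Qh(x_2)|^2\le CN\int_{\gamma_{x_1,x_2}}\operatorname{Var}_{\tilde Q}h .$$

Integrate over $x_1,x_2$ and use the segment inequality:

$$\operatorname{Var}_{dx}(\tilde Qh)\le CN\int\operatorname{Var}_{\tilde Q}h\,dx .$$

If two probability measures satisfy $\nu\le\lambda\nu'$, then $\operatorname{Var}_\nu\le\lambda\operatorname{Var}_{\nu'}$. We may therefore replace $dx$ by $\mu_0$ on both sides at the cost of a factor $m$. The same comparison and the law of total variance give

$$\begin{aligned}\operatorname{Var}_{\mu_0}(Q_Vh)&\le\operatorname{Var}_{\mu_0Q_V}h\le C\operatorname{Var}_{\mu_0\tilde Q}h\\&\le CmN\,\mu_0(\operatorname{Var}_{\tilde Q}h)\le CmN\,\mu_0(\operatorname{Var}_{Q_V}h).\end{aligned}$$

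*Parts 2 and 3.* The gradient bound on $a$ gives

$$|\log p(x_1,y)-\log p(x_2,y)|\le C+CN\operatorname{dist}(x_1,x_2).$$

The same estimate holds for $\mathcal F(V)$, which proves Part 2. It also holds for $W$.

For fixed $y$, the function in Part 3 is a probability density with respect to $\mu_0$. It varies by at most a factor $C$ on any ball of radius $1/N$. Such a ball has $\mu_0$-mass at least $1/(CmN^d)$, which proves Part 3. $\square$

### B.3 The entropy decays geometrically

Define the couplings

$$\pi_k=\mu_0\otimes Q_{V_1^k},\qquad\pi_k'=(\rho_k\mu_0)\otimes Q_{V_1^{k+1}},\qquad\rho_k=e^{f_k-f_{k+1}} .$$

Their log-densities with respect to $\pi^\star$ are $f_k(x)+h_k(y)$ and $f_k(x)+h_{k+1}(y)$. The second marginal of $\pi_k$ is $e^{h_k-h_{k+1}}\mu_1$, and that of $\pi_k'$ is $\mu_1$. In particular $\mu_0(\rho_k)=1$. Put

$$D_k=\mathrm{KL}(\pi^\star\|\pi_k),\qquad J_k=D_k+\mathrm{KL}(\pi_k\|\pi^\star),\qquad I_k=\mu_0\big((\sqrt{\rho_k}-1)^2\big),$$

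and define $D_k'$ and $J_k'$ in the same way from $\pi_k'$. By (11) and Lemma B.1, $e_{k+1}\le\operatorname{osc}f_k\le B$ for all $k\ge0$.

*Descent.* Jensen's inequality gives $D_k-D_k'=\mu_1(h_{k+1}-h_k)\ge0$. Since $-\log\rho\ge2-2\sqrt\rho$, we also have $D_k'-D_{k+1}=-\mu_0(\log\rho_k)\ge I_k$. Thus

$$D_{k+1}\le D_k',\qquad I_k\le D_k-D_{k+1}. \tag{17}$$

*Variance of the source error.* Let $Q^\lambda=Q_{V_1^\star+\lambda h_k}$. Differentiation in $\lambda$ gives

$$f_k=-\int_0^1Q^\lambda h_k\,d\lambda,\qquad\partial_\lambda Q^\lambda h_k=\operatorname{Var}_{Q^\lambda}h_k .$$

Because $\pi_k$ and $\pi^\star$ have the same first marginal,

$$J_k=\mu_0(Q^1h_k-Q^0h_k)=\int_0^1\mu_0(\operatorname{Var}_{Q^\lambda}h_k)\,d\lambda .$$

Convexity of the variance and Lemma B.1 now give

$$\operatorname{Var}_{\mu_0}f_k\le GJ_k,\qquad J_0\le e_0^2/4 . \tag{18}$$

*Reverse half-round.* Because $\pi_k'$ and $\pi^\star$ have the same second marginal,

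$$J_k'=\mu_0\big((f_k-\mu_0(f_k))(\rho_k-1)\big).$$

Write $\rho-1=2(\sqrt\rho-1)+(\sqrt\rho-1)^2$. Cauchy–Schwarz and (18) yield

$$J_k'\le2\sqrt{GJ_kI_k}+BI_k\le\tfrac14J_k+(4G+B)I_k . \tag{19}$$

*Forward half-round.* Let $j(x)=\mathrm{KL}\big(Q_{V_1^{k+1}}(x,\cdot)\,\|\,Q_{V_1^\star}(x,\cdot)\big)$. Then $0\le j\le e_{k+1}\le B$. The inequality $1\le2\rho+2(\sqrt\rho-1)^2$ and the chain rule for entropy give

$$\mathrm{KL}(\pi_{k+1}\|\pi^\star)=\mu_0(j)\le2\mu_0(\rho_kj)+2BI_k\le2\,\mathrm{KL}(\pi_k'\|\pi^\star)+2BI_k .$$

Let $M=8G+4B$. Combining this with (17) and (19),

$$J_{k+1}\le2J_k'+2BI_k\le\tfrac12J_k+M(D_k-D_{k+1}). \tag{20}$$

*Contraction.* Set $\Phi_k=MD_k+J_k/2$. Then (20) reads $\Phi_{k+1}+J_{k+1}/2\le\Phi_k$. Since $0\le D_k\le J_k$, we have $J_k/2\le\Phi_k\le(2M+1)J_k/2$. Hence $\Phi_{k+1}\le\frac{2M+1}{2M+2}\Phi_k$, and

$$J_k\le(2M+1)\,e^{-k/(2M+2)}\,e_0^2/4 . \tag{21}$$

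### B.4 From entropy to the value functions

Differentiate $\mathcal G$ along the segment from $V_0^\star$ to $V_0^k$. This gives

$$h_{k+1}(y)=-\int_0^1\mu_0(w_{\lambda,y}f_k)\,d\lambda,$$

where $w_{\lambda,y}\le P$ is the probability density in Part 3 of Lemma B.1 for $W=V_0^\star+\lambda f_k$. By Cauchy–Schwarz,

$$|h_{k+1}+\mu_0(f_k)|\le(P\operatorname{Var}_{\mu_0}f_k)^{1/2}.$$

Equations (18) and (21) now give, for all $k\ge0$,

$$e_{k+1}\le\sqrt{PG(2M+1)}\;e^{-k/(4M+4)}\,e_0 . \tag{22}$$

Here $M\le CmN$ and $PG(2M+1)\le Cm^3N^{d+2}$. Moreover $e_1\le B\le CN$ for every initialization. Restarting (22) from $V_1^1$ therefore allows $e_0$ to be replaced by $N$, after enlarging $C$. With (11), this proves (7). The bound on $k(\delta)$ follows by taking logarithms. $\square$

## C Proof of the Lower Bound

We construct congruent wells, show that the kernel decays rapidly across them, and obtain a slow mode of the iteration. The maps $\mathcal F$ and $\mathcal G$ preserve functions of $x_1$ and act on them as in one dimension, so we take $d=1$. In this appendix, constants depend only on $\alpha$, the number $N$ is large, and $\ell=N^{-1/2}$.

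### C.1 The Cantor set and its cells

Start from $[0,1/2]$. At stage $n\ge1$, remove from the middle of each remaining interval an open interval of length

$$\lambda_n=2^{-n}/(4n^2).$$

The total removed length is $\frac18\sum n^{-2}<\frac14$. So stage $n$ leaves $2^n$ congruent intervals of total length greater than $1/4$. Let $S$ be the limiting set, extended periodically to $\mathbb R$.

To verify (4), consider $\frac L2(r^2+\operatorname{dist}(x,S)^2)^{\alpha/2}$. This function lies within $Lr^\alpha/2$ of $U$. It is the infimum over $z\in S$ of the functions $\frac L2(r^2+(x-z)^2)^{\alpha/2}$, whose second derivatives are at most $Lr^{\alpha-2}$. It therefore obeys the same bound in distributions, and a sufficiently fine mollification satisfies (4).

Let $n$ be the largest integer with $\lambda_n\ge8\ell\log N$. Then $2\le n\le C\log N$, and

$$2^{-n}=8(n+1)^2\lambda_{n+1}\le C\ell\log^3N . \tag{23}$$

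A **cell** is a stage-$n$ interval, or an integer translate of one, enlarged by a collar of width $\lambda_n/2$ on each side. Cells have disjoint interiors and length at most $1$. The restrictions of $\operatorname{dist}(\cdot,S)$ to the cells are translates of one another.

On $L^2(\mathbb R)$, define

$$\mathcal A=-\partial_x^2+W,\qquad W=2U/\varepsilon^2=N\big(\operatorname{dist}(\cdot,S)/\ell\big)^\alpha .$$

Let $\hat p$ be the kernel of $e^{-\varepsilon\mathcal A/2}$, which is symmetric and positive. Then $p(x,y)=\sum_{j\in\mathbb Z}\hat p(x,y+j)$.

### C.2 The kernel decays across cells

**Lemma C.1.** *If $[x,y]$ contains $2j$ cells, then*

$$\hat p(x,y)\le N^{-2j}\sqrt{\hat p(x,x)\,\hat p(y,y)} .$$

*Proof. The bottom of the spectrum.* Let $E\ge0$ be the lowest Neumann eigenvalue of $\mathcal A$ on a cell. Let $\psi>0$ be its eigenfunction, with unit $L^2$ norm. Take an endpoint $z$ of the underlying stage-$n$ interval, and test with $\cos(\pi(x-z)/(2\ell))$ on $[z-\ell,z+\ell]$. This gives $E\le(\pi^2/4+1)N<4N$.

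Outside the cells, $W\ge N(4\log N)^\alpha\ge E$. Splitting the quadratic form over the cells and their complement shows that $\mathcal A\ge E$ on $L^2(\mathbb R)$.

*A localized test function.* Let $z_0=5^{1/\alpha}$. On the part of a collar at distance at least $z_0\ell$ from $S$,

$$\psi''=(W-E)\psi\ge\ell^{-2}\psi .$$

This part has length at least $(4\log N-z_0)\ell$, and $\psi'$ vanishes at its outer end. At distance $t$ from that end, $\psi$ is therefore at least $\cosh(t/\ell)$ times its end value. Integrate $\psi^2$ over the innermost subinterval of length $\ell$. The larger of the two end values, $\psi_e$, then satisfies

$$\psi_e\le C\ell^{-1/2}N^{-4}=CN^{-15/4}.$$

The function $\varphi=(\psi-\psi_e)_+$ vanishes at both ends of the cell, and $\|\varphi\|_2\ge1-\psi_e\ge1/2$. Testing the eigenvalue equation with $\varphi$ gives

$$\int\big(\varphi'^2+(W-E)\varphi^2\big)=-\psi_e\int(W-E)\varphi\le E\psi_e .$$

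The Rayleigh quotient of $\varphi$ is thus at most $E+\eta$, where $\eta=16N\psi_e\le CN^{-11/4}$.

*Two cells.* Let $\varphi_1,\varphi_2\ge0$ be normalized copies of $\varphi$ in two different cells, extended by zero. Put $K_{ij}=\langle\varphi_i,e^{-\varepsilon\mathcal A/2}\varphi_j\rangle$. Jensen's inequality for the spectral measure gives

$$K_{ii}\ge e^{-\varepsilon(E+\eta)/2}.$$

The bound $\mathcal A\ge E$, applied to $\varphi_1+\varphi_2$, gives

$$K_{11}+K_{22}+2K_{12}\le2e^{-\varepsilon E/2}.$$

Consequently,

$$K_{12}/\sqrt{K_{11}K_{22}}\le e^{\varepsilon\eta/2}-1\le N^{-2}. \tag{24}$$

*From averages to points.* For a rectangle, set

$$\Theta([z,z']\times[w,w'])=\log\frac{\hat p(z,w)\,\hat p(z',w')}{\hat p(z,w')\,\hat p(z',w)} .$$

This quantity is additive under subdivision, and it is nonnegative by total positivity. It is therefore monotone under inclusion. So for all $z,z',w,w'\in[x,y]$, in any order,

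$$\hat p(z,w)\,\hat p(z',w')\le e^{\Theta([x,y]^2)}\,\hat p(z,w')\,\hat p(z',w).$$

Suppose $[x,y]$ contains two cells, and integrate against $\varphi_1(z)\varphi_1(w)\varphi_2(z')\varphi_2(w')$. By (24), $\Theta([x,y]^2)\ge4\log N$.

If $[x,y]$ contains $2j$ cells, split it into $j$ intervals that each contain two. Additivity and nonnegativity give $\Theta([x,y]^2)\ge4j\log N$. By the symmetry of $\hat p$, this is the claim. $\square$

### C.3 The optimal coupling has a slow mode

Here $\mathcal F=\mathcal G$, so uniqueness implies that $V_0^\star-V_1^\star$ is constant. The density $\pi^\star(x,y)$ is therefore symmetric. By Part 3 of Lemma B.1, it is at most $CN$. Since $p(x,x)\ge\hat p(x,x)$ and $\hat p(y+j,y+j)=\hat p(y,y)$,

$$\pi^\star(x,y)=\frac{\sqrt{\pi^\star(x,x)\pi^\star(y,y)}\;p(x,y)}{\sqrt{p(x,x)p(y,y)}}\le CN\sum_{j\in\mathbb Z}\frac{\hat p(x,y+j)}{\sqrt{\hat p(x,x)\,\hat p(y+j,y+j)}} . \tag{25}$$

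Let $F:\mathbb R\to\mathbb Z$ be the step function with $F(0)=0$ that increases by one at each cell midpoint. Define the $1$-periodic function

$$h=\cos(2\pi\,2^{-n}F).$$

It equals $1$ on $[1/2,1]$. It is nonpositive on half of the stage-$n$ intervals, whose total length is at least $1/8$. Hence $\operatorname{Var}_{dx}h\ge1/16$.

Suppose $x,y\in[0,1)$ and $|h(x)-h(y)|>6\pi\,2^{-n}$. For every $j$, the interval between $x$ and $y+j$ then contains four midpoints, and hence two cells. For $|j|\ge2$ it contains at least $(|j|-1)2^n-2\ge2(|j|-1)$ cells. Lemma C.1 and (25) give $\pi^\star(x,y)\le C/N$ for all such pairs. With (23),

$$\frac12\iint\big(h(x)-h(y)\big)^2\pi^\star(x,y)\,dx\,dy\le C4^{-n}+\frac CN\le\frac{C\log^6N}{N} . \tag{26}$$

Let $\Pi$ be the Markov operator with kernel $\pi^\star$. It is compact and self-adjoint on $L^2(dx)$, and the left side of (26) equals $\langle h,(\mathrm{Id}-\Pi)h\rangle$. By the variational principle, $\Pi$ has a mean-zero eigenfunction $\phi$ whose eigenvalue $\sigma$ satisfies

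$$1\ge\sigma\ge1-\frac{C\log^6N}{N}\ge\frac12 . \tag{27}$$

The function $\phi=\sigma^{-1}\Pi\phi$ is continuous. Choose its scale and sign so that $\min\phi=-1=-\|\phi\|_\infty$.

### C.4 The slow mode persists in the nonlinear iteration

Put $u_k=e^{h_k}$. One round reads $u_{k+1}=1/\Pi(1/\Pi u_k)$. Jensen's inequality $1/\Pi w\le\Pi(1/w)$, applied to the outer or the inner reciprocal, gives

$$u_{k+1}\le\Pi^2u_k,\qquad1/u_{k+1}\le\Pi^2(1/u_k). \tag{28}$$

Fix $k$, let $t=\sigma^{2k}/4$, and initialize with

$$V_1^0=V_1^\star+\log(1+t\phi).$$

Then $e_0\le\log(5/3)<1$ and $1/u_0\le1-t\phi+2t^2$. Iterating (28),

$$u_k\le1+t\sigma^{2k}\phi,\qquad1/u_k\le1-t\sigma^{2k}\phi+2t^2 .$$

Evaluate the first bound where $\phi=-1$ and the second where $\phi\ge0$. This yields

$$e_k\ge-\log(1-t\sigma^{2k})-\log(1+2t^2)\ge t\sigma^{2k}-2t^2=\sigma^{4k}/8 .$$

Together with (11) and (27), this proves Theorem 3.3. $\square$

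## D Approximate SOC Solvers

Theorem C.1 of Anonymous (2027) amplifies solver errors by $1/(1-\kappa)$. This factor can also be made polynomial.

**Corollary D.1.** *In the setting of Theorem 3.2, suppose that continuous functions $\tilde V^k$ satisfy $\operatorname{osc}\big(\tilde V^{k+1}-\mathcal G(\mathcal F(\tilde V^k))\big)\le\eta$ for all $k$. Then*

$$\limsup_{k\to\infty}\ \operatorname{osc}(\tilde V^k-V_1^\star)\le CmN\log(2mN)\,\eta .$$

*Proof.* By (22), some number $k_0\le CmN\log(2mN)$ of exact rounds halves the error from every starting point. By nonexpansiveness, $k_0$ inexact rounds end within $k_0\eta$ of $k_0$ exact rounds from the same start. So $\tilde e_k=\operatorname{osc}(\tilde V^k-V_1^\star)$ satisfies $\tilde e_{k+k_0}\le\tilde e_k/2+k_0\eta$. Hence $\limsup_k\tilde e_k\le2k_0\eta$. $\square$

## E Rough Reference Drifts

A pretrained reference may have a drift that is only Lipschitz. On the flat torus, the upper bound persists when the drift is as rough as the cost. The proof combines the classical trajectory-shifting argument for semiconcavity (Cannarsa & Sinestrari, 2004) with the convexification of Hyers & Ulam (1952).

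**Theorem E.1.** *Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ be flat, let $\alpha\in(0,2]$, and assume (A2)–(A4). Suppose that $b$ is continuous with $\sup_t\|b_t\|_{C^\alpha}\le L$, and that $c=U/\varepsilon$, where $U$ has order $\alpha$ with constant $L$. Then (6) and (7) hold with $N=\varepsilon^{-4/(2+\alpha)}$ and $C=C(d,T,\alpha,L)$.*

*Proof.* By Sections B.2–B.4, it suffices to prove (6). Write $\delta_h^2w(x)=w(x+h)+w(x-h)-2w(x)$. Taking $r=|h|$ in (4) gives $\delta_h^2U_t\le5L|h|^\alpha$ for $|h|\le1$. Taking $r=|h|^{1/2}$ and using Lemma A.1 shows that $U$ is Hölder continuous in $x$.

*Second differences.* Fix $y$, put $T'=T/2$, and let $w(t,x)=-\varepsilon\log p_t(x,y)$. The coefficients are continuous and Hölder in $x$, so $w$ is $C^{1,2}$ on $[0,T']\times\mathcal X$ (Friedman, 1964). It solves

$$\partial_tw+\mathcal L_tw-\tfrac12|\nabla w|^2+U=0 .$$

Let $dY_r=(b_r(Y_r)+\zeta_r)\,dr+\sqrt\varepsilon\,dB_r$ with $Y_t=x$, where $\zeta$ is bounded and adapted. For $t+s\le T'$, Itô's formula gives

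$$w(t,x)\le\mathbb E\Big[\int_t^{t+s}\big(\tfrac12|\zeta_r|^2+U_r(Y_r)\big)dr+w(t+s,Y_{t+s})\Big],$$

with equality for $\zeta_r=-\nabla w(r,Y_r)$.

Take this optimal process and $0<|h|\le1$. Define $Y^\pm=Y\pm\chi h$, where $\chi$ decreases linearly from $1$ to $0$ on $[t,t+s]$. These processes have controls $\zeta+\gamma^\pm$, where

$$\gamma^\pm=\mp h/s+b(Y)-b(Y^\pm).$$

The regularity of $b$ gives $|\gamma^++\gamma^-|\le C|h|^\alpha$ and $|\gamma^\pm|^2\le2|h|^2/s^2+C|h|^\alpha$. Adding the inequalities for $Y^\pm$ and subtracting twice the equality for $Y$,

$$\delta_h^2w(t,\cdot)\le\frac{2|h|^2}s+Cs|h|^\alpha\Big(1+\sup_{[t,t+s]\times\mathcal X}|\nabla w|\Big).$$

*Closing the gradient bound.* Let $\Lambda=\sup_{t<T'}(T'-t)\|\nabla w(t,\cdot)\|_\infty$, which is finite. Choose $s=\eta(T'-t)|h|^{1-\alpha/2}$ with $0<\eta\le1/2$. Then

$$(T'-t)\,\delta_h^2w(t,\cdot)\le C(\eta^{-1}+\eta\Lambda)\,|h|^{1+\alpha/2}. \tag{29}$$

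Suppose a $1$-periodic $C^1$ function $f$ satisfies $\delta_h^2f\le Kh^{1+\alpha/2}$ for $0<h\le1$. Its difference quotients $q_h=(f(x+h)-f(x))/h$ satisfy $q_1=0$ and $q_{2h}-q_h\le Kh^{\alpha/2}/2$. Summing over dyadic $h$ gives $-f'\le C_\alpha K$, and reflection gives $f'\le C_\alpha K$.

Applying this to (29) along coordinate lines yields $\Lambda\le C(\eta^{-1}+\eta\Lambda)$. A small fixed $\eta$ gives $\Lambda\le C$.

*Convexification.* Let $v=-\log p(\cdot,y)=w(0,\cdot)/\varepsilon$. For $|h|\le1$, (29) gives $\delta_h^2v\le C(N|h|^2)^{(2+\alpha)/4}$. For larger $h$, use $\operatorname{osc}v\le C/\varepsilon\le CN$. Thus

$$\delta_h^2v\le C_1(1+N|h|^2)\qquad\text{for all }h\in\mathbb R^d .$$

The function $\psi=C_1N|x|^2/2-v$ therefore satisfies $\delta_h^2\psi\ge-C_1$. On any segment, it exceeds its chord by at most $C_1$. To see this, apply the inequality at the point of largest excess, with $h$ reaching the nearer endpoint.

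By induction and Carathéodory's theorem, the convex envelope $\psi^{**}$ satisfies $\psi-dC_1\le\psi^{**}\le\psi$. Set $a=C_1N|x|^2/2-\psi^{**}$. This function is periodic, because an integer translation adds the same affine function to $C_1N|x|^2/2$, to $\psi$ and to $\psi^{**}$. It lies within $dC_1$ of $v$ and satisfies $\nabla^2a\le C_1N$ in distributions. A fine mollification of $a$ satisfies (6). $\square$
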